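\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

{\bf The motion of zero hyperplanes in a parallelepiped under bounded multiplicative controls.}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the equation $u_t=\Delta u+v(x,t)u$ in a rectangular parallelepiped, with Dirichlet conditions and a locally bounded control $v$. We find all zero sets of the solutions whose sign pattern stays polyhedral during an open interval of time. Such a set consists of complete hyperplanes. The oblique ones belong to affine Weyl arrangements, which neither move nor disappear. The remaining ones are parallel to the sides. Between collisions their possible motions are exactly those of class $C^{3/2}$. Their possible collisions are exactly those of logarithmically attracting particles in a field of the parabolic Zygmund class. In one dimension this characterizes the zero sets of all nonzero solutions. For states that lie on such trajectories at times without collision, we give a necessary and sufficient condition for exact steering, in any prescribed time, with a zero set that stays flat throughout.
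\end{abstract}

\bigskip

{\bf 1. Introduction.} A control that multiplies the state has no direct effect where the state vanishes. For this reason zero sets play a central role in the multiplicative controllability of parabolic equations. We refer to \cite{BMS} for the origins of bilinear control in infinite dimensions and to \cite{Kh1} for the parabolic theory.

In one dimension, approximate controllability between sign-changing states was obtained in \cite{CK,CFK,FNT} by following the zeros as they move. More recent results concern approximate steering between states of the same sign and exact steering to eigensolutions, by controls depending only on time \cite{DPU,ACU}.

Khapalov \cite{Kh2} considered states in a parallelepiped that change sign across hyperplanes parallel to its sides, and relocated these hyperplanes by a spectral method. In that method the zero surfaces are required to be flat only at the two ends of the process. Remark 3.9 of \cite{Kh2} points out that a true analogue of the one dimensional method would have to keep them flat all the time. We ask what can be achieved under this constraint: {\em which families of hyperplanes, of any orientation, can persist as the zero set of a controlled solution, and how can they move?} We give a complete answer for bounded controls.

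The closest earlier results belong to the theory of nodal sets. For the Helmholtz equation, zero hyperplanes are mirrors of the solution. This forces rational angles \cite{FGJ} and leads to crystallographic groups \cite{Be,Ro}. No reflection principle is available for a general $v$. We replace it by a parabolic version of Cheng's equal angle property \cite{Cheng}, valid outside a countable set of times. The proof uses the dimension reduction idea that underlies the estimates of parabolic nodal sets in \cite{HL,HJ,HKM}.

In one dimension, Angenent \cite{An} and Chen \cite{Chen} showed that the zero set consists of $C^1$ curves which collide, to leading order, like the zeros of heat polynomials. These are necessary conditions. Theorem 3.2 below sharpens them to a condition that is also sufficient.

\bigskip

{\bf Controlled evolution system.} Let $\Omega=(a_1,b_1)\times\ldots\times(a_n,b_n)$ and let $I$ be an open interval. We consider
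$$
u_t=\Delta u+v(x,t)u \quad\text{in } \Omega\times I,\qquad u|_{\partial\Omega}=0. \eqno(1.1)
$$
The control $v$ is real, measurable, and bounded on $\Omega\times I'$ for each compact $I'\subset I$. A {\em trajectory} is a real solution $u\not\equiv0$ of (1.1) for some such $v$. Except in Theorem 3.2 we take $n\ge2$. Unlike \cite{Kh2}, we do not require $v$ to be piecewise constant in time. Our necessary conditions apply to such controls in particular, while our constructions use the larger class.

We always extend $u$ to $\R^n\times I$ by odd reflections in the faces of $\Omega$, and $v$ by even ones. The equation then holds in the whole space, $u\in W^{2,1}_{p,\rm loc}$ for all $p<\infty$, and $u,\nabla u$ are continuous. We write $L=\partial_t-\Delta$. The class $C^{3/2}$ consists of the functions whose derivative is H\"older continuous with exponent $1/2$.

Section 2 collects some examples and identities. The results are stated in Section 3 and proved in Sections 4--7. Two standard local estimates are proved in the Appendix.

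\bigskip

{\bf 2. Flat zero sets and multiplicative controls: some observations.}

\bigskip

{\bf Observation 1.} A smooth solution satisfies $u_t=\Delta u$ on its zero set. Hence a regular piece of this set moves with normal velocity $-\Delta u/\partial_\nu u$, whatever the current value of $v$. Flatness is therefore a constraint on the state, which the control can enforce only indirectly.

\bigskip

{\bf Observation 2.} Oblique hyperplanes can persist. Let $R$ be a reduced irreducible crystallographic root system spanning $\R^k$, and let $p\in\R^k$. The hyperplanes $\alpha\cdot(x-p)\in\Z$, $\alpha\in R$, are called {\em mirrors}. They cut $\R^k$ into congruent simplices, called {\em alcoves}. The function
$$
\prod_{\alpha\in R,\ \alpha>0}\sin\big(\pi\,\alpha\cdot(x-p)\big) \eqno(2.1)
$$
vanishes exactly on the mirrors and is odd with respect to each of them. By Weyl's denominator formula it is an eigenfunction of $\Delta$ \cite{Be,Bo}.

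\bigskip

{\bf Observation 3.} Let $W(y,t)=\prod_{j=1}^m(y-s_j(t))$ have distinct real or complex zeros. Partial fractions give
$$
\frac{LW}{W}=-\sum_j\frac{g_j(t)}{y-s_j(t)},\qquad
g_j=\dot s_j+\sum_{k\ne j}\frac{2}{s_j-s_k}. \eqno(2.2)
$$
Thus the zeros of caloric polynomials obey the classical law $g_j=0$ \cite{Ca}.

The caloric polynomial equal to $y^m$ at $t=0$ is $h_m=\prod_j(y-\xi_j\sqrt{-t})$. Here $\xi_1<\ldots<\xi_m$ are rescaled zeros of the Hermite polynomial, symmetric about $0$. We have
$$
h_{m+1}=yh_m+2t\,\partial_yh_m,\qquad \partial_yh_{m+1}=(m+1)h_m. \eqno(2.3)
$$
For $h_m$ the law $g_j=0$ is Stieltjes' relation $\sum_{k\neq j}2/(\xi_j-\xi_k)=\xi_j/2$. Consequently,
$$
g_j=\frac{1+(\sigma^2)'}{2\sigma^2}\,s_j\qquad\text{if } s_j=\xi_j\sigma(t)\text{ for all } j. \eqno(2.4)
$$

\bigskip

{\sf Example 2.1.} In $(0,\pi)^2$ the function $\sin x_1\sin x_2\,(\cos2x_1-\cos x_2)$ is a finite sum of Dirichlet eigenfunctions. It therefore lies on a trajectory with $v=0$ and $I=\R$. It changes sign across the lines $x_2=2x_1$ and $x_2=2\pi-2x_1$. So a pattern that is neither parallel to the sides nor crystallographic can occur at an individual moment.

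\bigskip

{\bf 3. Methodology and main results.} We first identify the possible patterns at a fixed time, by blowing up the solution where two hyperplanes meet. We then describe the possible motions of zeros in one dimension. Finally we show that flatness forces the zero set to separate variables, although neither $u$ nor $v$ is assumed to do so.

\bigskip

{\bf Definition 3.1.} {\em A continuous function on $\Omega$ is polyhedral if finitely many hyperplanes cut $\Omega$ into cells, in each of which the function is nonnegative or nonpositive. A trajectory is polyhedral if $u(\cdot,t)$ is polyhedral for almost every $t\in I$.}

\bigskip

Adjacent cells may have the same sign, so patterns with corners, such as those in Figure 0 of \cite{Kh2}, are allowed. Nothing is assumed about the dependence of the hyperplanes, or of their number, on $t$. A hyperplane is {\em oblique} if it is not parallel to a side of $\Omega$.

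\bigskip

{\bf Definition 3.2.} {\em Let $J\subset\{1,\ldots,n\}$, $|J|\ge2$. A block on $J$ is a family of mirrors as in Observation 2, in the variables $x_J=(x_i)_{i\in J}$, that contains the hyperplanes $x_i=a_i$ and $x_i=b_i$ for all $i\in J$. A system of blocks is a family, possibly empty, of blocks on disjoint index sets. The remaining indices are called free. A crystallographic grid consists of the mirrors of a system of blocks and, for each free $i$, of a locally finite family of hyperplanes $x_i={\rm const}$.}

\bigskip

We denote by $\Theta_J$ the function (2.1) of a block, and by $\Theta$ the product of these functions over a system. For the empty system $\Theta=1$.

\bigskip

{\bf Theorem 3.1.} {\em For every trajectory $u$ there is an at most countable set $E\subset I$ such that the following holds for $t\in I\setminus E$.

(a) If $u(\cdot,t)$ is polyhedral, then the set across which it changes sign is a crystallographic grid.

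(b) If a hyperplane $H$ meets $\Omega$ and $u(\cdot,t)=0$ on $H\cap\Omega$, then the normal of $H$ makes angles in $\pi\Q$ with at least $n-1$ coordinate axes.}

\bigskip

{\bf Remark 3.1.} {\em Example 2.1 shows that $E$ cannot be omitted. In (b) the normal lies in a countable set, and a continuous path with countable range is constant. Hence no bounded control can rotate a zero hyperplane continuously, whatever the rest of the zero set looks like.}

\bigskip

{\bf Discussion of Definition 3.2.} Put $l_i=b_i-a_i$. A block on $J$ has a root $\alpha_i$ along the $x_i$-axis for each $i\in J$, and
$$
|\alpha_i|\,l_i\in\Z. \eqno(3.1)
$$
Conversely, a root system with this property gives a block, with $p=(a_i)_{i\in J}$. A root system contains an orthogonal basis exactly when its Weyl group contains $-1$. By the tables of \cite{Bo}, the types that occur in suitable parallelepipeds are
$$
B_k,\quad C_k,\quad D_k\ (k\ge4\text{ even}),\quad E_7,\quad E_8,\quad F_4,\quad G_2 .
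$$
There are at most two root lengths, so for $|J|\ge3$ two of the $\alpha_i$ have equal length. Orthogonal roots have equal lengths in $B_2$, and lengths in the ratio $\sqrt3$ in $G_2$. Therefore {\em $\Omega$ admits a block if and only if $l_i/l_j\in\Q\cup\sqrt3\,\Q$ for some $i\ne j$.} In every other parallelepiped, the patterns assumed in \cite{Kh2} are the only polyhedral ones that can persist.

\bigskip

{\bf Definition 3.3.} {\em A closed set $Z\subset\R\times I$ is an admissible motion for the interval $(a,b)$ if it contains the lines $y=a$ and $y=b$, is symmetric with respect to each of them, and has the following form near each of its points $(y_0,t_0)$.
\begin{itemize}
\item For $t\le t_0$ it consists of $m\ge1$ continuous curves $y=s_j(t)$, with $s_j(t_0)=y_0$ and $s_1<\ldots<s_m$ for $t<t_0$.
\item For $t>t_0$ it is empty if $m$ is even. If $m$ is odd, it is one continuous curve $y=s_+(t)$ issuing from $(y_0,t_0)$.
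\item For $t\neq t_0$ the curves are $C^1$ and
$$
\dot s_j=\sum_{k\ne j}\frac{2}{s_k-s_j}+F(s_j,t),\qquad \dot s_+=F(s_+,t), \eqno(3.2)
$$
for some continuous function $F$, defined near $(y_0,t_0)$, such that
$$
|F(y+h,t)-2F(y,t)+F(y-h,t)|+|F(y,t+h^2)-F(y,t)|\le C|h|. \eqno(3.3)
$$
\end{itemize}
The points with $m\ge2$ are called collisions.}

\bigskip

Collisions are isolated points of $Z$ with this property. Condition (3.3) is the parabolic Zygmund condition. It implies that $F$ is locally H\"older continuous with exponent $1/2$ in both variables. Hence {\em for $m=1$ the definition says exactly that the curve $y=s(t)$ is of class $C^{3/2}$}; for the converse take $F=\dot s(t)$.

\bigskip

{\bf Theorem 3.2.} {\em Let $n=1$ and $\Omega=(a,b)$. A subset of $\R\times I$ is the zero set of a trajectory of (1.1) if and only if it is an admissible motion.}

\bigskip

The next theorem answers the question posed in the Introduction.

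\bigskip

{\bf Theorem 3.3.} {\em The zero sets of the polyhedral trajectories of (1.1) are exactly the sets
$$
\{(x,t):\ \Theta(x)=0\}\ \cup\bigcup_{i\ \rm free}\{(x,t):\ (x_i,t)\in Z_i\}, \eqno(3.4)
$$
where the system of blocks does not depend on $t$ and each $Z_i$ is an admissible motion for $(a_i,b_i)$. Moreover, every polyhedral trajectory has everywhere the same sign as a trajectory of the form
$$
U=\pm\,\Theta(x)\prod_{i\ \rm free}w_i(x_i,t),\qquad\text{with control }\ {\rm const}+\sum_{i\ \rm free}v_i(x_i,t). \eqno(3.5)
$$}

\bigskip

Thus one oblique hyperplane freezes its whole block, including the mirrors that are parallel to the sides.

We call a state {\em regular} if it is the value of a polyhedral trajectory at a time without collisions. A regular state $\varphi$ has a system of blocks and, for each free $i$, a number $N_i(\varphi)$ of zero hyperplanes $x_i={\rm const}$ inside $\Omega$. Its {\em sign} is the sign of $\varphi\Theta$ at points off the mirrors whose free coordinates $x_i$ are slightly larger than $a_i$. When two states have the same blocks, we use the same $\Theta$ for both.

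\bigskip

{\bf Theorem 3.4.} {\em Let $u_0,u_1$ be regular states and let $T>0$. A control $v\in L^\infty(\Omega\times(0,T))$ that steers $u_0$ exactly to $u_1$ at time $T$, with a polyhedral state at every moment, exists if and only if
\begin{itemize}
\item[(i)] $u_0$ and $u_1$ have the same blocks;
\item[(ii)] $N_i(u_1)\le N_i(u_0)$ for every free $i$;
\item[(iii)] one of these inequalities is strict, or $u_0$ and $u_1$ have the same sign.
\end{itemize}}

{\bf Remark 3.2.} {\em Observation 1 explains why the states are restricted. Regular states are nevertheless plentiful. For each free $i$ let $w_i$ be smooth on $[a_i,b_i]$, with finitely many zeros, including the endpoints, and linear near each zero, as in \cite{Kh2}. Let $\psi$ be smooth, with compact support in the part of $\Omega$ where $\Theta\prod w_i\ne0$. Then $\varphi=e^\psi\,\Theta\prod w_i$ is a stationary solution with the bounded control $-\Delta\varphi/\varphi$, so it is regular. These states are dense in the set of $L^2$ functions with the same sign pattern.}

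\bigskip

{\bf 4. Proof of Theorem 3.1.} Write $X=(x,t)$, $|X|=(|x|^4+t^2)^{1/4}$ and $B_r=\{|X|<r\}$. In the degree of a polynomial, $t$ counts twice. A {\em local solution} is a function in $W^{2,1}_{p,\rm loc}$ for all $p<\infty$ such that $|Lu|\le M|u|$ for some $M$. It solves $Lu=vu$ with a bounded $v$.

We use two lemmas, valid for $n\ge1$. They are versions of known expansions \cite{AV,Han}, and are proved in the Appendix.

\bigskip

{\bf Lemma 4.1.} {\em Let $\mu>0$. Let $Le$ be bounded, $|e|\le\varepsilon$ and $|Le|\le\varepsilon|X|^{\mu-2}$ in $B_1$. There is a caloric polynomial $P$ of degree less than $\mu$, with coefficients $O(\varepsilon)$, such that:

(a) if $\mu\notin\Z$, then $|e-P|\le C\varepsilon|X|^\mu$ in $B_1$;

(b) if $\mu\in\Z$ and $n=1$, then $|e-P-\beta(r)h_\mu|\le C\varepsilon r^\mu$ in $B_r$ for $0<r\le1$, where $\beta$ is smooth, $\beta(1)=0$, and $|r^k\beta^{(k)}(r)|\le C_k\varepsilon$ for all $k\ge1$.

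The constants do not depend on $e$ or $\varepsilon$.}

\bigskip

{\bf Lemma 4.2.} {\em Let $|Lu|\le M|u|$ and $|u|\le M$ in $B_1$, and let $u=O(|X|^d)$ for an integer $d\ge0$. There are a homogeneous caloric polynomial $P$ of degree $d$ and $C=C(n,d,M)$ such that, in $B_{1/2}$,
$$
|u|\le C|X|^d,\qquad |u-P|+|X|\,|\nabla(u-P)|\le C|X|^{d+1/2}. \eqno(4.1)
$$
If $P=0$, then $u=O(|X|^{d+1})$.}

\bigskip

{\bf Step 1: Orders and tangent polynomials.} If a bounded solution of $|Lu|\le M|u|$ in a strip $\R^n\times(t_1,t_2)$ is $O(|X-X_0|^d)$ for every $d$, then it vanishes identically. This is strong unique continuation \cite{Po,EF}, combined with forward and backward uniqueness.

Hence a trajectory has a finite order of vanishing $d(X)$ at each point, and a nonzero {\em tangent polynomial} $P_X$ given by Lemma 4.2. The first estimate in (4.1) shows that $d$ is upper semicontinuous. A caloric polynomial is determined by its values at $t=0$, so $P_X(\cdot,0)\not\equiv0$. In particular, $u(\cdot,t)$ never vanishes on an open set.

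Suppose that $X_j\to X_0$, $r_j=|X_j-X_0|>0$, $d(X_j)=d(X_0)=d$, and
$$
\Big(\frac{x_j-x_0}{r_j},\frac{t_j-t_0}{r_j^2}\Big)\to\Xi=(\xi,\tau).
$$
We claim that $P=P_{X_0}$ satisfies
$$
\xi\cdot\nabla P=0,\qquad \tau P_t=0. \eqno(4.2)
$$
Indeed, $r_j^{-d}u(x_0+r_jx,t_0+r_j^2t)\to P$, and (4.1) at the points $X_j$ gives $|P(X)|\le C|X-\Xi|^d$. So $P(\Xi+X)-P(X)$ has degree less than $d$ and is $O(|X|^d)$, hence is zero. A periodic polynomial is constant along its period, so $\xi\cdot\nabla P+\tau P_t=0$. The two terms have different degrees, which proves (4.2).

\bigskip

{\bf Step 2: The exceptional set.} Let $\Lambda$ be an affine subspace of codimension two through $x$. Call $(x,t,\Lambda)$ an {\em edge} if $d(\cdot,t)$ is constant near $x$ in $\Lambda$, and $P_{(x,t)}(\cdot,0)$ vanishes on two distinct hyperplanes containing $\Lambda-x$. By (4.2), the tangent polynomial of an edge is constant in the directions of $\Lambda$. Let $E$ be the set of times at which there is an edge with $P_t\not\equiv0$.

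Suppose that $E$ is uncountable, and choose one such edge for each $t\in E$. Uncountably many of them have the same order $d$, constant on a $\delta$-neighborhood of $x$ in $\Lambda$ with the same $\delta$. By separability, one of them, $(x_0,t_0,\Lambda_0)$, is the limit of a sequence $(x_j,t_j,\Lambda_j)$ of the others.

Let $x_j'$ be the point of $\Lambda_j$ with $x_j'-x_0\perp\Lambda_0$. Then $x_j'\to x_0$, and $d(x_j',t_j)=d$ for large $j$. Along a subsequence we obtain (4.2) with $(\xi,\tau)\ne0$ and $\xi\perp\Lambda_0$. Since $P_t\not\equiv0$, we have $\tau=0$ and $\xi\ne0$. The vector $\xi$ is transversal to one of the two hyperplanes on which $P(\cdot,0)$ vanishes. Hence $P(\cdot,0)\equiv0$, a contradiction.

So $E$ is at most countable. For $t\notin E$, the tangent polynomial of every edge is harmonic in two variables. In polar coordinates about $\Lambda$,
$$
P=c\,\varrho^d\sin d(\theta-\theta_0),\qquad c\ne0. \eqno(4.3)
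$$

This proves (b). Indeed, the facets of the bounded polytope $H\cap\overline\Omega$ lie in faces of $\Omega$ with at least $n-1$ different normal directions. In the relative interior of such a facet choose a point of minimal order. By upper semicontinuity it gives an edge, and (4.3) shows that the angle between $H$ and the face is a multiple of $\pi/d$.

\bigskip

{\bf Step 3: The sign changes across complete hyperplanes.} Let $t\notin E$ and let $u(\cdot,t)$ be polyhedral. The cells and their reflected copies form a locally finite face-to-face decomposition of $\R^n$ into convex polytopes. By Step 1 each cell has a definite sign. Call a facet {\em active} if its two cells have opposite signs. Then $u(\cdot,t)$ vanishes on the active facets, and all facets in the faces of the copies of $\Omega$ are active.

Let $G$ be a face of dimension $n-2$. It belongs to an even number of active facets. If these lie in one hyperplane, there are none or two opposite ones. Otherwise a point of minimal order in the relative interior of $G$ gives an edge. Its polynomial (4.3) has, weakly, the sign of each adjacent cell in the corresponding wedge. So the active facets at $G$ lie exactly along the $2d$ half-hyperplanes on which (4.3) vanishes. In both cases an active facet continues straight across $G$.

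Let $H$ be a hyperplane containing an active facet. The union of the active facets in $H$ is closed, and it is open in $H$ outside the faces of dimension at most $n-3$. Those faces do not disconnect $H$, so the union is all of $H$.

Thus $u(\cdot,t)$ changes sign across a locally finite family $\mathcal A$ of complete hyperplanes, which contains the faces of $\Omega$. Its chambers are bounded, and the hyperplanes through any intersection of codimension two make equal angles.

\bigskip

{\bf Step 4: Classification of $\mathcal A$.} We use Coxeter's theorem (\cite{Co}; \cite{Bo}, Chapters V and VI). {\em A bounded convex polytope whose dihedral angles are of the form $\pi/d$, with integers $d\ge2$, is a product of simplices in mutually orthogonal subspaces. Each factor of dimension at least two is an alcove. The outer normals of distinct facets have nonpositive inner products.}

The theorem applies to every chamber of $\mathcal A$. Write one of them as $D=D_1\times\ldots\times D_q$, with $D_k\subset V_k$. Let $D'$ be the adjacent chamber across a facet $S$, which we may assume to come from $D_1$. Since the angles are equal, each facet of $D$ adjacent to $S$ is reflected in $S$ into a wall of $D'$.

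In particular, $D'$ has all the walls that come from $D_2,\ldots,D_q$. The outer normals of $D_k$ span $V_k$, and a combination of them with positive coefficients vanishes. Any other outer normal of $D'$ has nonpositive products with them, and so is orthogonal to $V_k$. Hence $D'=D_1'\times D_2\times\ldots\times D_q$. If $\dim V_1\ge2$, all facets of the simplex $D_1$ are adjacent to each other, and the same argument shows that $D_1'$ is the mirror image of $D_1$.

Passing from chamber to chamber, we see that every chamber is a product of intervals in the one dimensional $V_k$ and of alcoves of fixed arrangements in the other $V_k$. So every hyperplane of $\mathcal A$ is a mirror of one of these arrangements or is orthogonal to a one dimensional $V_k$. Conversely, a mirror meets no open chamber, and therefore belongs to $\mathcal A$.

Finally, $\mathcal A$ contains the faces of $\Omega$, so each coordinate axis lies in some $V_k$. Thus the $V_k$ are coordinate subspaces and $\mathcal A$ is a crystallographic grid. Theorem 3.1 is proved.

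\bigskip

{\bf 5. Proof of Theorem 3.2: The case of one spatial variable.} In Steps 1--5 we work near the origin and prove the following local statement.

\bigskip

{\bf Proposition 5.1.} {\em A set has the local form of Definition 3.3 at the origin, with $m$ incoming curves, if and only if near the origin it is the zero set of a local solution of order $m$.}

\bigskip

Put $\rho=|(y,t)|$. We shall use the Galilean transformation
$$
w(y,t)\mapsto e^{cy/2+c^2t/4}\,w(y+ct,t). \eqno(5.1)
$$
It preserves local solutions and replaces each zero curve $s$ by $s-ct$. It also preserves (3.2)--(3.3), with $F$ replaced by $F(y+ct,t)-c$.

\bigskip

{\bf Step 1: The leading order.} This step is the picture found in \cite{An}. Suppose that $w,w_y$ are continuous and
$$
|w-h_m|+\rho\,|\partial_y(w-h_m)|\le C\rho^{m+1/2}. \eqno(5.2)
$$
The polynomials $h_m$ and $\partial_yh_m$ have no common real zero outside the origin. Rescale the regions $\rho\asymp r$ to unit size. We find that, in a rectangle depending only on $m$ and $C$, the zeros of $w$ form continuous curves
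$$
s_j=\xi_j\sqrt{-t}+O(|t|^{3/4})\quad(t\le0),\qquad s_+=O(t^{3/4})\quad(t\ge0,\ m\text{ odd}).
$$
They are simple outside the origin.

Moreover, if two functions satisfy (5.2) and have the same zeros, their ratio lies between $1/2$ and $2$ in such a rectangle. Away from the curves this follows from the estimate for $w$. Near the curves it follows from the estimate for $w_y$, by integration from the common zero.

\bigskip

{\bf Step 2: A reformulation of the law of motion.} Let $\cN$ be the class of $C^{1/2}$ functions of $t$, defined on one side of $0$ and vanishing at $0$. A function belongs to $\cN$ if it is $O(|t|^{1/2})$ and its $C^{1/2}$ seminorms on the intervals $I_r=\{r^2\le|t|\le4r^2\}$ are bounded. The latter holds if its derivative is $O(|t|^{-1/2})$.

Call a smooth function $\beta(r)$, defined for small $r>0$, {\em slow} if $r^k\beta^{(k)}(r)$ is bounded for each $k\ge1$. Then $|\beta(r)-\beta(r')|\le C|\log(r/r')|$. Put $F_\beta=\beta(\rho)\,y$. We have
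$$
|\partial_tF_\beta|+|\partial_y^2F_\beta|\le C/\rho,\qquad F_\beta=\beta(r)y+O(r)\ \text{ in }B_r .
$$
The first estimate gives (3.3) for $F_\beta$ when $|h|\le\rho/4$, and the second gives it otherwise.

We claim that the curves satisfy (3.2)--(3.3) with $F(0,0)=0$ if and only if, for some slow $\beta$,
$$
\frac{s_j(t)}{\sqrt{-t}}\to\xi_j,\qquad g_j-F_\beta(s_j,t)\in\cN,\qquad \dot s_+\in\cN. \eqno(5.3)
$$
Here $g_j$ is defined by (2.2), for $t<0$. Note first that if $|s_j|+|t\dot s_j|\le C|t|^{1/2}$, then on $I_r$ the function $F_\beta(s_j,t)-\beta(r)s_j$ is $O(r)$, with derivative $O(1/r)$. In this case the middle condition in (5.3) follows from
$$
g_j-\beta(r)s_j\ \text{ is }O(r)\text{ on }I_r,\text{ with }C^{1/2}\text{ seminorm }O(1). \eqno(5.4)
$$

Assume (3.2)--(3.3) with $F(0,0)=0$. The interaction in (3.2) is the gradient of the convex function $-2\sum_{j<k}\log(s_k-s_j)$, and $s^*=(\xi_j\sqrt{-t})_j$ is a solution for $F=0$. Monotonicity of the gradient gives $\frac{d}{dt}|s-s^*|\ge-C$. Since $s(0)=s^*(0)$, we get $|s-s^*|\le C|t|$. This proves the first condition in (5.3), and also $|\dot s_j|\le C|t|^{-1/2}$. The third condition holds because $s_+$ is Lipschitz.

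On an interval of length $r$, a continuous function with second differences $O(|h|)$ differs from an affine function by $O(r)$. Fix $\psi\in C_c^\infty(1,2)$ with integral $1$, and put
$$
\beta(r)=\int\frac{F(r\lambda,0)}{r\lambda}\,\psi(\lambda)\,d\lambda .
$$
Then $F(y,0)=\beta(r)y+O(r)$ for $|y|\le Ar$, with any fixed $A$. The function $\beta$ is slow, since $r^k\beta^{(k)}(r)$ is an integral of the same form with a kernel of mean zero.

The functions $r^{-1}F(ry,r^2t)-\beta(r)y$ are uniformly bounded on bounded sets and satisfy (3.3) with the same constant. So they are locally uniformly $C^{1/2}$ in both variables. Restricting them to the uniformly Lipschitz curves $r^{-1}s_j(r^2t)$, $-4\le t\le-1$, gives (5.4).

Conversely, assume (5.3). Then $F_\beta(s_+,t)\in\cN$ as well. To the curve $s_j$ attach the cutoff $\chi_j=\chi(y/\sqrt{|t|}-\xi_j)$ in $t<0$, and to $s_+$ the cutoff $\chi_+=\chi(y/\sqrt t)$ in $t>0$. Extend them by zero. Here $\chi$ is smooth, equals $1$ near $0$, and has support so small that the cutoffs do not overlap. Put
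$$
F=F_\beta+\sum_j\chi_j\,\big(g_j-F_\beta(s_j,t)\big)+\chi_+\big(\dot s_+-F_\beta(s_+,t)\big).
$$
Each added term is uniformly Lipschitz in $y$ and $C^{1/2}$ in $t$. So (3.2)--(3.3) hold near the origin, and the claim is proved.

\bigskip

{\bf Step 3: Perturbation of simple zeros.} Fix a large $A$. In the rectangle $|y|<A$, $|t|<5$, let
$$
w=h+e,\qquad h=h_m+\eta h_{m+2},\qquad |e|\le\varepsilon,\qquad |Lw|\le\varepsilon|w|,
$$
with $\eta,\varepsilon$ small. For $1\le|t|\le4$, each zero curve of $h_m$ is close to a zero curve $s^h$ of $h$ and to a zero curve $s$ of $w$. We claim that
$$
\|s-s^h\|_{C^{3/2}}\le C\varepsilon. \eqno(5.5)
$$

Interior estimates give $e_y=O(\varepsilon)$, so $s$ is a continuous curve of simple zeros and $s-s^h=O(\varepsilon)$. Let $X$ lie on this curve. By Lemma 4.2, $|w(X+Y)|\le C|Y|$, and hence $|Le(X+Y)|\le C\varepsilon|Y|$. Lemma 4.1(b) with $\mu=3$ gives, for $Y=(y,t)\in B_\delta$,
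$$
e(X+Y)=e(X)+e_1(X)y+e_2(X)\Big(\frac{y^2}2+t\Big)+\beta_X(\delta)(y^3+6yt)+O(\varepsilon\delta^3), \eqno(5.6)
$$
where $e_1,e_2=O(\varepsilon)$ and $\beta_X(\delta)=O(\varepsilon|\log\delta|)$. Taking $\delta$ comparable to $|Y|$ shows that $e$ is differentiable at $X$. Therefore $s$ is differentiable, with the bounded derivative
$$
\dot s=-\frac{h_t+e_2}{h_y+e_1}. \eqno(5.7)
$$

Take two points $X,X'$ of the curve whose times differ by $\delta^2$. Their positions differ by $O(\delta^2)$. The polynomials (5.6) centered at $X$ and $X'$ both approximate $e$ within $O(\varepsilon\delta^3)$ on $X'+B_\delta$. So their first derivatives in $y$ and in $t$ at $X'$ differ by $O(\varepsilon\delta)$. For the polynomial centered at $X$, these derivatives equal $e_1(X)$ and $e_2(X)$ up to $O(\varepsilon\delta^2|\log\delta|)$. Thus $e_1,e_2$ have $C^{1/2}$ norm $O(\varepsilon)$ along the curve.

Now subtract $\dot s^h=-(h_t/h_y)(s^h,t)$ from (5.7). This shows that $s-s^h=O(\varepsilon)$ first in $C^1$, and then in $C^{3/2}$.

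\bigskip

{\bf Step 4: Necessity.} Let $w$ be a local solution of order $m\ge1$, normalized so that its tangent polynomial is $h_m$. Step 1 applies to it. Lemma 4.1(b) with $\mu=m+2$ gives
$$
w=h_m+\kappa h_{m+1}+\beta(r)h_{m+2}+O(r^{m+2})\quad\text{in }B_r,
$$
with $\beta$ slow. By (2.3), the transformation (5.1) adds $c/2$ to $\kappa$. So we may assume that $\kappa=0$.

Step 3 now applies to $r^{-m}w(ry,r^2t)$, with $\varepsilon=Cr^2$ and $\eta=r^2\beta(r)$. Note that $\eta^2=O(r^2)$. By (2.3), $h_{m+2}=2ty\,\partial_yh_m$ at the zeros of $h_m$. Hence, in $C^{3/2}$ on $1\le|t|\le4$,
$$
r^{-1}s_j(r^2t)=\xi_j\sqrt{-t}\,(1-2\eta t)+O(r^2),\qquad r^{-1}s_+(r^2t)=O(r^2).
$$
By (2.4),
$$
r\,g_j(r^2t)=-4\eta\,r^{-1}s_j(r^2t)+O(r^2)\quad\text{in }C^{1/2}.
$$
Scaling back, we obtain (5.4) with $-4\beta$ in place of $\beta$, and $\dot s_+\in\cN$. So (5.3) holds, and Step 2 gives (3.2)--(3.3).

\bigskip

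{\bf Step 5: Sufficiency.} Let curves as in Definition 3.3 be given. By (5.1) and Step 2 we may assume (5.3). Then $|\dot s_j|\le C|t|^{-1/2}$ and $s_+=O(t^{3/2})$.

We continue the zeros that disappear into the complex plane. For $t>0$ let $\sigma$ be purely imaginary, with $\sigma^2=-t-t^2\beta(\sqrt t)$. Put $s_j=\xi_j\sigma$ if $\xi_j\ne0$, and $s_j=s_+$ if $\xi_j=0$. Define $g_j$ by (2.2) for $t>0$ too. For the nonreal zeros, (2.4) and the bound on $s_+$ give
$$
g_j=\beta(\sqrt t)\,s_j+O(\sqrt t). \eqno(5.8)
$$
For the real zero,
$$
g_j=\dot s_++\sum_{\xi_k\ne0}\frac{2s_+}{s_+^2-\xi_k^2\sigma^2}\in\cN .
$$
The polynomial $W=\prod_j(y-s_j(t))$ is real and continuous across $t=0$. By (2.2), $W_t$ is bounded. Its real zero set is the given one.

We look for a solution in the form $w=We^{-\phi/2}$. By (2.2),
$$
\frac{Lw}{w}=-\frac12(\phi_t-\phi_{yy})-\frac14\phi_y^2+\sum_{j=1}^m\frac{\phi_y-g_j}{y-s_j}. \eqno(5.9)
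$$
Start with
$$
\phi^0=\beta(\rho)\Big(\frac{y^2}{2}+(2m+1)t\Big).
$$
The function $\phi^0_y-F_\beta$ is $O(\rho)$, and its derivatives in $y$ and $t$ are $O(1)$ and $O(1/\rho)$. Therefore $\gamma_j=g_j-\phi_y^0(s_j,t)\in\cN$ on each real curve, incoming or outgoing. Extend $\gamma_j$ to a $C^{1/2}$ function on $\R$ and put
$$
G_j(z,t)=z\int\gamma_j(t-z^2\lambda)\,\psi(\lambda)\,d\lambda .
$$
The usual estimates for mollifiers show that $\partial_tG_j$ and $\partial_z^2G_j$ are bounded, and that $\partial_zG_j=\gamma_j(t)+O(|z|)$. With the cutoffs of Step 2, set
$$
\phi=\phi^0+\sum_{\text{real curves}}\chi_j\,G_j(y-s_j(t),t).
$$
On the support of $\chi_j$ we have $G_j=O(|t|)$ and $\partial_zG_j=O(|t|^{1/2})$. So the sum has bounded derivatives $\partial_t$ and $\partial_y^2$. Thus $\phi_y=g_j$ on every real curve, and
$$
\phi_y=\beta(\rho)y+O(\rho),\quad \phi_{yy}=\beta(\rho)+O(1),\quad \phi_t=(2m+1)\beta(\rho)+O(1). \eqno(5.10)
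$$

We show that each fraction in (5.9) equals $\beta(\rho)+O(1)$. For a nonreal $s_j$ this follows from (5.8) and (5.10), because $|y-s_j|\asymp\rho$ and $(\beta(\sqrt t)-\beta(\rho))\sqrt t=O(\rho)$.

For a real $s_j$ the fraction is the mean of $\phi_{yy}(y',t)$ over the segment between $s_j$ and $y$. If $|y|\le A|t|^{1/2}$, with $A$ large and fixed, then $|(y',t)|\asymp\rho$ on this segment. Otherwise the segment has length comparable to $\rho$, and the mean of $|\log(\rho/|y'|)|$ over it is bounded. In both cases the assertion follows from (5.10).

The first term in (5.9) is $-m\beta(\rho)+O(1)$, so the unbounded terms cancel. Hence $|Lw|\le C|w|$. By (5.10), $w\in W^{2,1}_p$ for all $p<\infty$. It has order $m$, and its zeros are simple except at a collision. Proposition 5.1 is proved.

\bigskip

{\bf Step 6: From local to global solutions.} A trajectory has finite order at every point, so its zero set is admissible by Proposition 5.1.

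Conversely, let $Z$ be admissible. Each point $X$ has a small rectangular neighborhood with a local solution $w_X$ that vanishes exactly on $Z$; for $X\notin Z$ take a nonzero constant. In each rectangle there are exactly two ways to assign signs off $Z$ that alternate across the curves. Since $\R\times I$ is simply connected, we can choose the signs of the $w_X$ so that they agree on overlaps. The resulting sign function is odd with respect to $y=a$ and $y=b$.

In the rectangle of $X$ choose a smooth cutoff $\theta_X\ge0$, equal to $1$ near $X$, which is a product of a function of $y$ and a function of $t$. If its support in time is short enough, then $\partial_y\theta_X=0$ near $Z$. Take a locally finite family such that the interiors of the sets $\{\theta_X=1\}$ cover $[a,b]\times I$. Add all odd reflections of the functions $\theta_Xw_X$, and let $w$ be the sum.

All terms have the same sign, so $|w|=\sum\theta_X|w_X|$ and the zero set of $w$ is $Z$. In the identity
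$$
L(\theta_Xw_X)=\theta_XLw_X+w_XL\theta_X-2\,\partial_y\theta_X\,\partial_yw_X
$$
the first term is $O(|w|)$. So is the third, whose support is compact and disjoint from $Z$. The support of the second contains no collision. Near each of its points we have $|w|\ge|w_Y|$ for some $Y$, where $w_X$ and $w_Y$ have the same simple zeros. So this term is $O(|w|)$ too. Thus $w$ is a trajectory, and Theorem 3.2 is proved.

\bigskip

{\bf Remark 5.1.} {\em The Zygmund condition cannot be replaced by Lipschitz continuity in $y$. Take $m=2$ and $s_j=\xi_j\sigma$, with $\sigma^2=-t-t^2\log|t|$ for $t<0$. By (2.4), condition (5.3) holds with $\beta(r)=2\log r$, while $(g_2-g_1)/(s_2-s_1)=\log|t|+O(1)$ is unbounded.}

\bigskip

{\bf 6. Proof of Theorem 3.3: Flatness forces separation of variables.} Given a system of blocks and admissible motions $Z_i$, take the functions $w_i$ from Theorem 3.2. By Observation 2, (3.5) is a polyhedral trajectory with zero set (3.4).

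Now let $u$ be any polyhedral trajectory. Call $t$ {\em good} if $t\notin E$ and $u(\cdot,t)$ is polyhedral. Almost every time is good. At a good time, by Theorem 3.1, $u(\cdot,t)$ has weakly the sign of a product of $\Theta$ and of functions of single free variables. So far the blocks may depend on $t$.

For each $t_0\in I$ we fix an open cube $K=K_1\times\ldots\times K_n\subset\Omega$ on which $u(\cdot,t)\ne0$ for all $t$ near $t_0$.

\bigskip

{\bf Step 1: The blocks do not change.} Only finitely many blocks have mirrors that miss $K$. Indeed, consecutive mirrors of a root $\alpha$ are $1/|\alpha|$ apart, so the roots are bounded. By (3.1) there are finitely many choices of the $\alpha_i$. Every root has the form $\alpha=\frac12\sum n_i\alpha_i$, with integers $n_i=2\alpha\cdot\alpha_i/|\alpha_i|^2$ and $|n_i|\le3$. Finally, $\alpha_i\cdot(a_J-p)\in\Z$ implies $\alpha\cdot(a_J-p)\in\frac12\Z$, which leaves two positions for the mirrors of $\alpha$.

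Suppose that two systems $\mathcal B$ and $\mathcal B'$ occur along sequences of good times tending to $t_0$; constant sequences are allowed. Put $\varphi=u(\cdot,t_0)$. For a block on $J$ of either system, passage to the limit shows that
$$
\varphi\,\Theta_J\ \text{ does not change sign in the slab }\{x:\ x_i\in K_i\text{ for }i\notin J\}. \eqno(6.1)
$$

Suppose that an oblique mirror $H$ of $\mathcal B$ is not a mirror of $\mathcal B'$. In the slab of its block choose a small cube, centered on $H$, that meets no other mirror of $\mathcal B$ or $\mathcal B'$. At the times of $\mathcal B'$, the sign of $u$ in this cube is weakly a product of functions of single coordinates. So the product of the values of $u$ at the vertices of any rectangle with sides along two coordinate axes is nonnegative. The same then holds for $\varphi$.

Since $H$ is oblique, some such rectangle has one vertex on one side of $H$ and three on the other. The set $\{\varphi\ne0\}$ is open and dense, so after a small translation it contains all four vertices. By (6.1) the product is negative, a contradiction.

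Thus $\mathcal B$ and $\mathcal B'$ have the same oblique mirrors. Join two indices when the normal of some oblique mirror has nonzero coordinates at both. By irreducibility, the nontrivial components of this graph are the index sets of the blocks. So the index sets agree, and (6.1) shows that the mirrors agree.

It follows that the system is the same at all good times near $t_0$. Since $I$ is connected, it is the same at all good times.

\bigskip

{\bf Step 2: Reduction of a free direction to one dimension.} Let $i$ be free, and write $x=(y,x')$ with $y=x_i$. For good $t$, let $S_i(t)$ be the set of positions of the hyperplanes $y={\rm const}$ of the grid. Let $Z_i$ be the closure in $\R\times I$ of $\{(y,t):\ t\text{ good},\ y\in S_i(t)\}$. It contains the lines $y=a_i$, $y=b_i$ and is symmetric with respect to them.

Fix a point $(y_0,t_0)$ and translate it to the origin. Let $K'=\prod_{j\ne i}K_j$. For good $t$ near $0$, and by continuity for all $t$ near $0$,
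$$
u(y,x',t)\,u(y,x'',t)\ge0\qquad(y\in\R,\ x',x''\in K'). \eqno(6.2)
$$
Near a point of $K'$ that minimizes $d((0,x'),0)$, this order is a constant $m$. By (4.2), the tangent polynomials there have the form $c(x')h_m(y,t)$, with $c(x')\ne0$. The estimate (4.1) is uniform in $x'$. Hence $c(x')$ is the uniform limit of $u(y,x',0)/y^m$, and is continuous. So the functions $u(\cdot,x',\cdot)/c(x')$ satisfy (5.2) with one constant, for $x'$ in a small ball $B'$.

By Step 1 of Section 5, their zeros outside the origin are simple. By (6.2), these zeros do not depend on $x'$. At good times $t\ne0$ they are the points of $S_i(t)$ near $0$, and for $m=1$ this also holds at $t=0$, if it is good. Hence $Z_i$ coincides with their common zero set near the origin. This set is empty if $m=0$.

By the same step, these functions are comparable with each other, uniformly in $x'\in B'$. Take a nonzero $\zeta\in C_c^\infty(B')$, $\zeta\ge0$, and put $w(y,t)=\int u\,\zeta\,dx'$. Then
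$$
|w_t-w_{yy}|=\Big|\int u\,(v\zeta+\Delta\zeta)\,dx'\Big|\le C|w|
$$
near the origin. So $w$ is a local solution of order $m$ with zero set $Z_i$. By Proposition 5.1, $Z_i$ is admissible.

\bigskip

{\bf Step 3: Identification of the zero set.} Form $U$ as in (3.5) from these blocks and motions. At a good time without collisions, $u$ and $U$ change sign across the same grid, so $uU$ has one weak sign. Such times are dense. Near any time there is a fixed point $x$ at which $uU\ne0$, so this sign does not depend on $t$. Choose the sign in (3.5) so that $uU\ge0$ at these times, and hence everywhere.

If $U(X)=0$, then $U$ takes both signs in every neighborhood of $X$, and so $u(X)=0$. If $U(X)\neq0$, then $u$ has one weak sign near $X=(x,t)$. A zero of $u$ at $X$ would make $u(\cdot,t)$ vanish near $x$, by the strong maximum principle, and this is impossible. So $u$ and $U$ have the same sign everywhere. Theorem 3.3 is proved.

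\bigskip

{\bf 7. Proof of Theorem 3.4.} Let $u^0$ and $u^1$ be polyhedral trajectories without collisions, defined near $t=0$ and $t=T$, with $u^0(\cdot,0)=u_0$ and $u^1(\cdot,T)=u_1$.

\bigskip

{\bf Step 1: Necessity.} Continue a steering solution by $u^0$ for $t<0$ and by $u^1$ for $t>T$. The result is a polyhedral trajectory, so Theorem 3.3 gives (i). In an admissible motion, the number of sign changes inside $(a_i,b_i)$ is constant between collisions and drops at each collision. This gives (ii). If none of these numbers drops, there is no collision, and the sign of the state is constant. This gives (iii).

\bigskip

{\bf Step 2: Choice of the motion.} Assume (i)--(iii) and take $\delta>0$ small. For each free $i$ we construct an admissible motion on $(-\delta,T+\delta)$ that agrees with the motion of $u^0$ for $t<\delta$, and with that of $u^1$ for $t>T-\delta$.

The ordered configurations of a given number of points in $(a_i,b_i)$ form a convex set. So two $C^{3/2}$ motions of such configurations can be joined by smooth cutoffs in time. We remove the surplus points one at a time. To remove the leftmost point at time $t_1$, let it follow
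$$
s(t)=a_i+\sqrt{6(t_1-t)}
$$
just before $t_1$, while the others are at rest. Together with $a_i$ and its own mirror image, it traces the zeros of $h_3(y-a_i,t-t_1)$. This is an admissible collision, with $F=0$. The rightmost point can be removed at $b_i$ in the same way.

A removal at $a_i$ reverses the sign of the state, and a removal at $b_i$ preserves it. By (iii) we can therefore arrange the correct final sign. Theorem 3.3 gives a trajectory $U$ that has the sign of $u^0$ for $|t|<\delta$ and the sign of $u^1$ for $|t-T|<\delta$.

\bigskip

{\bf Step 3: Exact adjustment of the magnitude.} We use the parabolic boundary comparison theorem (\cite{FGS}; \cite{CS}, Chapter 13). {\em Let two positive caloric functions be given on one side of a Lipschitz graph $x_n=f(x_1,\ldots,x_{n-1},t)$, in some orthonormal coordinates. If both vanish continuously on the graph, then their ratio is locally bounded up to the graph.}

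Let $D$ be a component of $\{U\ne0\}$ in $\Omega\times(0,\delta)$. Its sections are products of fixed alcoves and of intervals with Lipschitz endpoints, so its lateral boundary is locally such a graph. Let $M$ bound the control of $u^0$, and let $h$ be caloric in $D$, with the same values as $|u^0|$ on the parabolic boundary. The maximum principle gives
$$
e^{-Mt}h\le|u^0|\le e^{Mt}h .
$$
The same argument applies to $U$. By the comparison theorem and compactness, $u^0/U$ lies between two positive constants for $\delta/3\le t\le2\delta/3$. Likewise, so does $u^1/U$ for $\delta/3\le T-t\le2\delta/3$.

Choose a smooth function $0\le\theta\le1$ with $\theta(t)=1$ for $t\le\delta/3$ and $\theta(t)=0$ for $t\ge2\delta/3$. Put
$$
u=\theta(t)\,u^0+\theta(T-t)\,u^1+\big(1-\theta(t)-\theta(T-t)\big)U .
$$
All nonzero terms have the sign of $U$, so $u$ is polyhedral at every time. Where $\theta'\neq0$, the two functions being mixed are comparable. Hence $|Lu|\le C|u|$ in $\Omega\times(0,T)$. Set $v=Lu/u$ where $u\ne0$, and $v=0$ elsewhere. This control is bounded, and its solution $u$ satisfies $u(\cdot,0)=u_0$ and $u(\cdot,T)=u_1$. Theorem 3.4 is proved.

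\bigskip

{\bf Appendix: Proofs of Lemmas 4.1 and 4.2.}

\bigskip

{\bf Proof of Lemma 4.1.} Let $f=Le$ in $B_1$ and $f=0$ elsewhere. Let $\Gamma$ be the heat kernel. It is smooth outside the origin and parabolically homogeneous of degree $-n$, while $B_r$ has volume $cr^{n+2}$. Hence $\Gamma*f=O(\varepsilon)$ in $B_1$. The difference $e-\Gamma*f$ is caloric and $O(\varepsilon)$, and is handled by its Taylor polynomial. It remains to treat $\Gamma*f$.

Let $N$ be the integer part of $\mu$. For $|X|\le r$ and $|Y|\ge2r$, Taylor's formula gives
$$
\Gamma(X-Y)=\sum_{k=0}^N\Gamma_k(X,Y)+O\big(r^{N+1}|Y|^{-n-N-1}\big).
$$
Here $\Gamma_k(\cdot,Y)$ is a homogeneous caloric polynomial of degree $k$, with coefficients $O(|Y|^{-n-k})$. Put $P=\sum_{k<\mu}\int\Gamma_k(\cdot,Y)f(Y)\,dY$. These integrals converge absolutely and have coefficients $O(\varepsilon)$.

The region $|Y|\le4r$ contributes $O(\varepsilon r^\mu)$ both to $\Gamma*f$ and to $P$. The Taylor remainder contributes $O(\varepsilon r^\mu)$ on $|Y|\ge4r$. This proves (a).

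If $\mu$ is an integer, the term $k=\mu$ remains. Up to $O(\varepsilon r^\mu)$ it equals
$$
\int\Gamma_\mu(X,Y)\,\omega(|Y|/r)\,f(Y)\,dY,
$$
where $\omega$ is smooth, $\omega=0$ on $[0,2]$ and $\omega=1$ on $[4,\infty)$. For $n=1$ this is $\beta(r)h_\mu$, with $\beta(1)=0$. Differentiation in $r$ gives
$$
|r^k\beta^{(k)}(r)|\le C_k\,\varepsilon\int_{2r\le|Y|\le4r}|Y|^{-n-2}\,dY\le C_k'\,\varepsilon ,
$$
which proves (b).

\bigskip

{\bf Proof of Lemma 4.2.} We argue by induction on $d$. We may assume that $|u|\le C|X|^{d-1}$ in $B_1$, which is trivial for $d=0$. Apply Lemma 4.1(a) with $\mu=d+1/2$. Since $u=O(|X|^d)$, the resulting polynomial is homogeneous of degree $d$. This gives the bounds for $u$ and $u-P$. The gradient bound follows from interior estimates at the scale $|X|$, because $|L(u-P)|\le C|X|^d$. If $P=0$, Lemma 4.1(a) with $\mu=d+3/2$ gives $u=O(|X|^{d+1})$.

\end{document}
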